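# Predicting the swap local search for the $(r|p)$-centroid problem in the plane is EXPTIME-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $(r|p)$-centroid problem in the plane, a leader opens $p$ facilities, a follower answers with $r$ facilities, and every client goes to the nearest one. For fixed $r$, the best relocation of one leader facility can be found in polynomial time, and a known heuristic repeats such swaps. We ask how hard it is to tell where this search ends. We assume exact coordinates, a given starting solution and weights written in binary, with $p$ part of the input. For every fixed $r\ge1$ and every pivoting rule, deciding whether the search ends in a global optimum is EXPTIME-hard. Deciding whether some improving sequence does so is NEXPTIME-hard. By contrast, the optimal value is computable in polynomial space. We also give instances of size polynomial in $m$ on which every run from the given start ends at a coordinate whose minimal polynomial needs more than $2^{2^m}$ bits.

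*Keywords:* Competitive facility location; Leader–follower; Local search; Computational complexity

## 1. Introduction

This paper studies local search for a two-player location game on the Euclidean plane. Finitely many weighted clients are given. The leader chooses $p$ points, and then the follower chooses $r$ points. A client goes to the follower only if one of the follower's points is strictly nearer than all points of the leader. Both players want as much weight as possible.

The leader's problem goes back to Hakimi [1]. In the plane it is $\Sigma_2^P$-hard [2,3], and its decision version lies in $\exists\forall\mathbb R\subseteq\mathrm{PSPACE}$ [3]. Davydov, Kochetov and Carrizosa [4] proposed a heuristic that moves one leader facility at a time. They showed that the best new position is among $O(n^6)$ intersection points of segments and circles. For fixed $r$ it can therefore be found in polynomial time with unit-cost real arithmetic. See [5] for a related algorithm when $r=1$.

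Each step of this search is a ruler-and-compass construction on the points produced by earlier steps. We ask what the repetition of this step can compute.

For combinatorial problems the answer is well understood. Predicting the local optimum reached from a given start is PSPACE-complete for many heuristics [6,7]. The complexity of swaps for discrete location problems is studied in [8,9], and predicting the $k$-means method is PSPACE-complete as well [10]. In all these settings a solution has a description of polynomial length, so polynomial space suffices to trace the search. The same holds for the discrete $(r|p)$-centroid problem.

In this paper we show that the search of [4] goes beyond this bound. It always terminates, but it can be forced to simulate a Turing machine that uses exponential time and exponential space. For every fixed $r\geq1$, with exact single-facility swaps from a given start, we prove the following.

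- Under every pivoting rule, it is EXPTIME-hard to decide whether the search reaches a global optimum. Unless PSPACE = EXPTIME, predicting the heuristic is thus harder than computing the optimal value.
- It is NEXPTIME-hard to decide whether some choice of improving swaps reaches a global optimum.
- The minimal polynomial of a final coordinate can have doubly exponential length.

We know of no earlier lower bound beyond PSPACE for a swap heuristic.

Three ideas are borrowed. Storing a stack in a real number is classical [11,12]. Forcing local search to run a binary counter is a known technique; see, for example, [13]. Reflected disks appear in Case 3b of the proof of Theorem 2 in [4], where they generate candidate points. We use them to enforce exact equations between facilities. These equations create isolated peaks in the landscape, and every improving sequence has to visit them.

The paper is organized as follows. Section 2 gives the notation and the upper bounds. Section 3 introduces an auxiliary local search problem and programs it. Section 4 realizes this problem in the plane. Section 5 derives the main results, and Section 6 concludes.

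## 2. Mathematical model

Client $j$, $1\le j\le n$, is a rational point $c_j$ with a positive integer weight $w_j$. Given a solution $X$ of the leader, $|X|=p$, let $D_j$ be the open disk with center $c_j$ and radius $d(c_j,X)$. The follower captures client $j$ if he opens a facility in $D_j$. The largest weight he can capture with $r$ facilities is denoted by $W^*(X)$. The leader minimizes $W^*(X)$.

A *swap* moves one facility of $X$ to any point of the plane. A *run* from $X^0$ is a maximal sequence of swaps, each of which strictly decreases $W^*$. A run has at most $\sum_jw_j$ steps. Best improvement, first improvement and every other pivoting rule produce runs. The input consists of the clients, their weights in binary, and a rational solution $X^0$.

Part (a) of the next theorem is essentially known [3].

**Theorem 1.** *Let $r$ be fixed. (a) The optimal value can be computed in polynomial space. (b) Whether some run from $X^0$ ends in a global optimum can be decided in exponential space.*

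**Proof.** The disk $D_j$ is the intersection of the open disks with center $c_j$ and radii $|x-c_j|$, $x\in X$. By Helly's theorem, the triples of these $np$ disks determine which groups of clients one facility can capture. A fixed quantifier-free formula expresses that three disks meet. Hence $W^*(X)$ is determined by the signs of polynomially many polynomials of bounded degree in the coordinates of $X$. Exhaustive search computes it from these signs in polynomial space.

The existential theory of the reals is in PSPACE [14]. For (a), enumerate the sign vectors and test each for realizability. For (b), enumerate the sequences of at most $1+\sum_j w_j$ sign vectors whose values decrease to the optimum. An existential sentence of exponential length states that a sequence of swaps from $X^0$ realizes them. □

## 3. Descent systems

A *descent system* has finitely many bits $s$ and four *registers* $z_1,\dots,z_4\in[0,1]$. We call $z_1,z_2$ *partners*, and likewise $z_3,z_4$. A *test* is a strict inequality
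$$(z-\alpha)^2<(z'-\beta)^2+\gamma, \tag{1}$$
where $z,z'$ are partners in either order and $\alpha,\beta,\gamma$ are rational.

A *rule* consists of a conjunction of literals in the bits, at most one test, and a *value* $\ell(s)$, which is an affine function with integer coefficients. The rule is *active* if its literals and its test hold. The system is given by a list of rules. The cost $\Phi$ of a state is the maximum of $0$ and the values of the active rules. A *move* changes one bit or one register. A *descent* is a maximal sequence of moves, each of which strictly decreases $\Phi$.

To build such systems we use *programs*. A program is a directed graph with a start node and a different accepting node. Every node has a *goal* and every arc has a *label*. Both are conjunctions of negated tests. The accepting node has an empty goal and no outgoing arcs.

An *execution* proceeds as follows. If the goal of the current node is false, one register is changed so that the goal becomes true. Then an arc with a true label is followed. The execution stops when the required action is impossible.

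**Lemma 1.** *Given a program, rational initial register values and a number $m\geq1$ in unary, we can construct in polynomial time a descent system with $\min\Phi=0$ and a starting state with the following properties. The descents perform exactly the executions of the program, with no further arc allowed after $2^m-1$ arcs. Each arc takes at least one move. A descent ends with $\Phi=0$ if and only if its execution reaches the accepting node.*

**Proof.** *Step 1: The counter.* Introduce bits $s_j,s'_j$ for $0\le j<m$, all initially equal to 1. Put $V=\sum_j2^js_j$ and $A=6m+3$. Every node $v$ will have a goal $G_v$, an *invariant* $I_v$ and a *level* $\ell_v$. For an original node, the invariant is that $s_j=s'_j$ for all $j$. Its level is $AV+3$, except that the accepting node has level $0$.

Fix $0\le i<m$ and consider the $2i+2$ bits with index at most $i$. Let $\omega_0$ be their assignment in which only $s_i$ and $s'_i$ equal 1. Complementing these bits one at a time gives $\omega_1,\dots,\omega_{2i+2}$.

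Replace each arc by $m$ parallel paths. Path $i$ has inner nodes $t=1,\dots,2i+2$. Its first arc carries the original label, and its other arcs have empty labels. At inner node $t$:

- the invariant is that $s_j=s'_j$ for $j>i$ and that the remaining bits form $\omega_{t-1}$ or $\omega_t$;
- the goal is that they form $\omega_t$;
- the level is $A\bigl(2^i+\sum_{j>i}2^js_j\bigr)+3-3t$.

The new graph has no loops and no opposite arcs. It has three further properties.

(P1) We have $\ell_v\ge0$, with equality only at the accepting node.

(P2) If $uv$ is an arc and both $I_u$ and $I_v$ hold, then $\ell_u\ge\ell_v+3$.

(P3) If $I_v$ holds before and after a flip of one bit, then the flip does not change $\ell_v$.

For (P2) on the last arc of a path, note that $V$ has decreased by one and that $3t\le A-3$. The other cases are immediate.

*Step 2: The control bits.* Add one bit for each node. Initially only the bit of the start node is set. We define the cost as follows.

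- If only the bit of $v$ is set and $I_v$ holds, the cost is $\ell_v$ when $G_v$ holds and $\ell_v+1$ otherwise.
- If exactly the bits of the ends of an arc $uv$ are set, and $I_u$, $G_u$, $I_v$ and the label of the arc hold, the cost is $\ell_u-1$.
- Every other state costs $K$, where $K$ exceeds $1+\ell_v(s)$ for all $v$ and $s$.

Polynomially many rules express this cost. Indeed, all invariants, goals and labels are conjunctions of clauses, and a clause is either a disjunction of literals or a negated test. For each node and each arc we take one rule for its basic cost, and one rule for each clause whose violation raises this cost. We also take rules of value $K$ for no set control bit, for each triple of set control bits, and for each set pair that is not an arc.

Consider the improving moves at a node $v$. By (P3), changing a register or a counter bit improves exactly when it makes $G_v$ true and keeps $I_v$. Entering an outgoing arc improves whenever its conditions hold. Entering an incoming arc $uv$ costs at least $\ell_v+2$ by (P2), so it never improves. On an arc $uv$, properties (P2) and (P3) leave exactly one improving move, which clears the bit of $u$.

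From an original node, path $i$ can be entered only if $i$ is the position of the lowest nonzero digit of $V$. This path must then be traversed, which decreases $V$ by one and leaves the registers unchanged. No path can be entered when $V=0$. Together with (P1), this proves the lemma. □

Next we store stacks in the registers. The function $P(z)=z^2+9z$ maps $[0,1]$ increasingly onto $[0,10]$. Put
$$f_\sigma(z)=P^{-1}(z^2+3\sigma),\qquad\sigma\in\{0,1\}.$$
We call a value $z$ *working* if $P(z)\le4$. Both maps are injective, and all their values are working.

The stack $\sigma_1\dots\sigma_k$, with $\sigma_1$ on top, has the code $f_{\sigma_1}\circ\dots\circ f_{\sigma_k}(0)$. Since $f_0(0)=0$, we may regard each stack as padded with infinitely many zeros.

**Lemma 2.** *Let $z,z'$ be partners and let $\theta$ be the identity, $f_\sigma$ or $f_\sigma^{-1}$. There is a path of two nodes that has a unique execution whenever $z$ is working and $\theta(z')$ is defined and working. Its effect is $z:=\theta(z')$.*

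**Proof.** All the inequalities below are negated tests, and an equation is a pair of such inequalities.

The first goal is $P(z)-z'^2=7$. Since $P(z)\le4$, it is false for every value of $z'$. So $z$ must change, and it must become $P^{-1}(z'^2+7)$.

The second goal consists of $P(z)-z'^2\le4$ and one equation. Depending on $\theta$, this equation is
$$z^2=z'^2,\qquad P(z)-z'^2=3\sigma,\qquad\text{or}\qquad P(z')-z^2=3\sigma.$$
Now $P(z)\ge7$, so the inequality is false for every value of $z'$. Again $z$ must change. The only solution of the equation is $\theta(z')$, and it satisfies the inequality because it is working. □

Suppose that $z$ holds the code of a stack and $z'$ is working. The top symbol is 0 exactly when $P(z)-z'^2\le1$, and it is 1 exactly when $P(z)-z'^2\ge2$. Hence labels can read it. To push $\sigma$, we perform $z':=z$ and then $z:=f_\sigma(z')$. To pop a top symbol $\sigma$, we use $f_\sigma^{-1}$ instead. Both registers are working afterwards. Programs can therefore operate two stacks, one for each pair of partners.

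## 4. Realization in the plane

**Theorem 2.** *Let $r\ge1$ be fixed. Given a descent system, we can construct in polynomial time an instance of the $(r|p)$-centroid problem and positive integers $B,\nu$. The instance has a set of* good *solutions with the following properties.*

*(a) Each bit and each register has its own facility, whose position determines its value. In good solutions these facilities range independently over subsets of the horizontal axis and represent all values. The other facilities are fixed. A good solution for a given rational state can be found in polynomial time.*

*(b) If $X$ is good, then $W^*(X)=B+\nu\Phi$, where $\Phi$ is the cost of the state represented by $X$.*

*(c) If $X$ is not good, then $W^*(X)>B+\nu\max\Phi$.*

*Consequently, every run from a good solution represents a descent, and every descent from the corresponding state is represented by a run.*

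**Proof.** The follower will have one lens-shaped region for each rule, and his best gain in this region will encode the rule. We first use rational weights and clear denominators at the end. Let $\eta>0$ be small, and put
$$\varepsilon=\eta^2,\qquad\lambda=\eta^5,\qquad\delta=\eta^6.$$
We write $[\cdot]$ for the indicator of a condition.

*Step 1: Threats.* Choose an integer $L\geq1$ with $|\ell(s)|<L$ for all rules and all $s$. To each rule we assign the *threat*
$$\phi=\ell-L\cdot(\text{number of false literals})-L\cdot[\text{the rule has a test and it is false}].$$
This equals $\ell$ if the rule is active, and it is negative otherwise. We add a zero threat, so that $\Phi=\max\phi$. Each threat can be written as an integer constant plus positive multiples of indicators of literals, plus $L[\tau]$ if it has a test $\tau$.

Bit $j$ will be represented by a number $\xi_j\in[-1,1]$. We read its two literals as $\xi_j>0$ and $\xi_j<0$. To keep $\xi_j$ away from zero, we add the *guard* threat
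$$L[\xi_j>-\tfrac12]+L[\xi_j<\tfrac12]-L.$$

Divide the threats into three groups: those with a test on $z_1,z_2$, those with a test on $z_3,z_4$, and the rest. Pad the groups with zero threats to a common size $N$.

*Step 2: Slots and meeting points.* We identify a number $a$ with the point $(a,0)$. Every leader facility has an *anchor* $a$ and a *slot* on the horizontal axis.

- The registers $z_1,\dots,z_4$ have anchors $0,2,10,12$ and slots $[a,a+\delta]$. The value $z$ is represented by $a+\delta z$.
- Two fixed facilities have anchors $20,22$ and slots $\{a\}$.
- The bits have anchors $24,26,\dots$ and slots $[a-\eta,a+\eta]$. The number $\xi$ is represented by $a+\eta\xi$.

Step 5 adds $r-1$ distant fixed facilities, and $p$ is the total number of slots. A solution is *standard* if each slot contains one facility. In a standard solution, a client whose abscissa is within $1/2$ of an anchor is served by the facility of that anchor. Steps 3 and 4 concern standard solutions only.

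The three groups of threats use the anchor pairs $(a,b)=(0,2)$, $(10,12)$ and $(20,22)$, respectively. Give the threats $i$ of one group distinct numbers $h_i\in\{1+1/N,1+2/N,\dots,2\}$. Consider the circles with centers $g_a=(a,h_i)$ and $g_b=(b,1/h_i)$ that touch the axis. Their radii are $\rho_a=h_i$ and $\rho_b=1/h_i$. They touch each other externally at
$$y_i=\Bigl(a+\frac{2h_i^2}{h_i^2+1},\ \frac{2h_i}{h_i^2+1}\Bigr).$$
The ordinate of $y_i$ is at least $4/5$. Circles touching the axis from above at one anchor are nested. Hence every other point $y_{i'}$ of the group lies strictly inside one of these two circles and strictly outside the other. The points of the other groups lie outside both. Let $Q_i$ be the disk of radius $\varepsilon$ about $y_i$.

For an anchor $a$, let $C(a,t,i)$ be the circle through $(a,0)$ and $y_i$ whose center has abscissa $a+t$. For $i'\ne i$, at most one value of $t$ puts $y_{i'}$ on this circle. So a grid of polynomial size in $[1/4,1/2]$ contains a number $\mu$ such that no circle $C(a,\pm\mu,i)$ passes through a point $y_{i'}$ with $i'\ne i$. Fix such a $\mu$.

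*Step 3: Light clients.* Threat $i$ receives clients of three types.

*Type 1: Locators.* Place clients at $g_a+(0,\lambda)$ and $g_b+(0,\lambda)$. Let the *lens* $\Omega_i$ be the intersection of their disks. We claim that
$$\{y:|y-y_i|<\lambda/3\}\subseteq\Omega_i\subseteq Q_i. \tag{2}$$
The disk of the locator above $g_a$ has radius at least $\rho_a+\lambda$. The squared distance from its center to $y_i$ is at most $(\rho_a+\lambda)^2-8\lambda/5$. The same holds for $b$. Since $\rho_a,\rho_b\le2$, this gives the first inclusion.

For the second inclusion, a point $y\in\Omega_i$ satisfies $|y-g_a|<\rho_a+3\lambda$ and $|y-g_b|<\rho_b+3\lambda$. Therefore
$$|y-y_i|^2=\frac{\rho_b(|y-g_a|^2-\rho_a^2)+\rho_a(|y-g_b|^2-\rho_b^2)}{\rho_a+\rho_b}<13\lambda<\varepsilon^2.$$

Locator disks of different groups are disjoint. The lenses of the third group do not depend on the standard solution.

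*Type 2: Bit clients.* Consider a term $w[\xi_j>\vartheta]$ of the threat, where $\vartheta\in\{0,-1/2\}$ and bit $j$ has anchor $a$. Place a client $c$ of weight $w$ with abscissa $a-\mu$, equidistant from $y_i$ and $(a+\eta\vartheta,0)$. If $R$ is the radius of its disk, then
$$R^2-|y_i-c|^2=\eta(\xi_j-\vartheta)\bigl(2\mu+\eta(\xi_j+\vartheta)\bigr).$$
When $|\xi_j-\vartheta|\ge1/4$, this has absolute value at least $\eta/16$. For small $\eta$, the function $|y-c|^2$ varies by less than $\eta/16$ on $Q_i$. So in this case the disk contains $Q_i$ if $\xi_j>\vartheta$, and it misses $Q_i$ otherwise. For a term $w[\xi_j<\vartheta]$ we use abscissa $a+\mu$, with the symmetric conclusion.

*Type 3: Test clients.* Suppose that the threat has the test (1). Name the two anchors of its group so that $a$ belongs to $z$ and $b$ belongs to $z'$. Either may be the left one. Let $x_a,x_b$ be their facilities, and put $\kappa=\delta^2\gamma/(4\rho_b)$. Define
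$$c=(b+\delta\beta,\ \rho_b+\kappa),\qquad c'=(a+\delta\alpha,\ -\rho_b+\kappa).$$
Let $\Lambda$ be the perpendicular bisector of $c$ and $c'$. Let $e_\pm$ be the points of $\Lambda$ with abscissas $a\pm\mu$. Place clients of weight $L$ at $c$, $e_+$ and $e_-$. There is no client at $c'$.

Let $\bar x$ be the reflection of $x_a$ in $\Lambda$. It lies on the boundaries of the disks of $e_+$ and $e_-$. Since $|\bar x-c|=|x_a-c'|$, we have
$$|x_b-c|^2-|\bar x-c|^2=\delta^2\bigl((z'-\beta)^2+\gamma-(z-\alpha)^2\bigr). \tag{3}$$
Thus $\bar x$ lies in the disk of $c$ exactly when the test holds.

To locate $\bar x$, first set $\delta=0$. Then $c=g_b$ and $|g_a-c|=\rho_a+\rho_b=|g_a-c'|$. So $g_a$ lies on $\Lambda$ and is the midpoint of $e_+e_-$. The reflection takes the segment $g_ac'$ to the segment $g_ac$, and hence takes $(a,0)$ to $y_i$. Therefore $y_i$ is an interior point of the triangle $e_+e_-c$, and $e_\pm$ are the centers of $C(a,\pm\mu,i)$.

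For small $\eta$, it follows that $\bar x$ is interior to this triangle and that $|\bar x-y_i|<\lambda/3$. In particular, $\bar x\in\Omega_i$ by (2).

Moving from $\bar x$ slightly towards $\Lambda$, perpendicularly, we capture $e_+$ and $e_-$ and stay in $\Omega_i$. If the test holds, we also capture $c$, by (3). Suppose that the test fails and some point $y$ captures all three clients. Then each vertex of the triangle is strictly nearer to $y$ than to $\bar x$. By convexity, so is $\bar x$ itself, which is absurd. Hence the largest weight of these three clients that can be captured from $\Omega_i$ is exactly $2L+L[\tau]$.

*Independence of the threats.* As $\eta\to0$, the boundary of each disk of threat $i$ tends to a circle $C(a,t,i)$ with $t\in\{0,\pm\mu\}$, uniformly over the standard solutions. By Step 2, none of the circles arising here passes through a point $y_{i'}$ with $i'\ne i$. For small $\eta$, the disk therefore contains $Q_{i'}$ or misses it, as determined by the limit circle.

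A value of $\eta$ of polynomial length suffices. Let $S$ be the length of the description of the system. At $\eta=0$, all points above have rational coordinates of $O(S)$ bits. So every nonzero distance from a point $y_i$ to a limit circle, or to a side of a limit triangle, is at least $2^{-O(S)}$. Centers and radii differ from their limits by at most $2^{O(S)}\eta$, and $|\bar x-y_i|\le2^{O(S)}\delta$. Hence a suitable $\eta=2^{-\Theta(S)}$ meets all requirements.

*Step 4: Weights of the locators.* Call a position $\xi_j$ *clear* if no point in the lens of its guard captures both bit clients of this guard. Since that lens is fixed, this is a property of $\xi_j$ alone. By Step 3:

- one of the two disks always contains the lens;
- the positions $\pm1$ are clear;
- the positions with $|\xi_j|\le1/4$ are not clear.

We call a standard solution *good* if all its bit positions are clear. The sign of $\xi_j$ then gives the value of bit $j$. This proves (a).

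Let $u_i$ be the total weight of the clients of Types 2 and 3 that belong to other threats and whose disks contain $Q_i$. Put
$$k_i=u_i-(\text{constant term of }\phi_i)+2L\cdot[\text{threat }i\text{ has a test}].$$
In a good solution, the largest weight of Types 2 and 3 captured from $\Omega_i$ is $k_i+\phi_i$. Here guards count as $\phi_i=0$. If a position is not clear, the lens of its guard $i$ yields $k_i+L$.

Give both locators of threat $i$ the weight $H+d_i$, where
$$d_i=-k_i+\frac1{N+1}\sum_{i'}k_{i'}$$
and the sum is over the group of $i$. Choose the integer $H$ greater than $\sum_i|d_i|$ plus the total weight of Types 2 and 3.

A point of $\Omega_i$ captures both locators of $i$, exactly one locator of each other threat of the group, and no other locator. Their total weight is $(N+1)H-k_i$. A point outside all lenses captures at most one locator of each threat, all from one group. It therefore captures less than $(N+1)H$ of light weight in total.

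Thus, in a good solution, the largest light weight captured by one facility is $(N+1)H+\Phi$, and it is attained in a lens. In a standard solution that is not good, some lens yields at least $(N+1)H+L$.

*Step 5: Heavy clients.* Choose an integer $M$ greater than both $(N+1)H+L$ and the total light weight. Put a client of weight $2M$ at each end of every slot. In a one-point slot the two merge into one client of weight $4M$.

Add $r$ *baits* of weight $3M$. The first is at $(20,1000)$. In a standard solution its disk contains every $Q_i$. Each of the other baits is at a point $(a,-2)$, where $a$ is the anchor of a new one-point slot. We put these anchors so far to the right, and so far apart, that the disks of these baits meet no other disk in any standard solution.

*Case 1: $X$ is standard.* The disks of the two end clients of a slot are tangent or empty. For small $\eta$, the disks of all heavy clients are therefore pairwise disjoint. A follower who misses a bait gets less than $3M(r-1)+2M+M=3Mr$. So an optimal follower captures all $r$ baits, and only the facility that captures the first bait can capture light clients. By Step 4,
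$$W^*(X)=3Mr+(N+1)H+\Phi$$
if $X$ is good. Otherwise $W^*(X)\ge3Mr+(N+1)H+L$.

*Case 2: $X$ is not standard.* The open unit disks about the $p$ anchors are pairwise disjoint and contain no bait. Call a slot *exposed* if one follower facility can capture the weight $4M$ at its ends.

A slot is exposed if its unit disk contains no leader facility, since the follower can use the anchor. It is also exposed if its unit disk contains exactly one leader facility $x$ and $x$ is off the slot. In that situation the follower uses the point of the slot nearest to $x$. Hence at least one slot is exposed.

If the leader occupies $t$ baits, then at least $t$ unit disks are empty, so at least $t$ slots are exposed. The follower takes $\max(t,1)$ exposed slots and opens his other facilities on unoccupied baits. He gets at least $3Mr+M>3Mr+(N+1)H+L$.

We have $\Phi<L$. After multiplying all weights by $\nu=N+1$, the two cases give (b) and (c) with $B=\nu(3Mr+(N+1)H)$.

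Finally, an improving swap from a good solution yields a good solution, by (c). It therefore keeps the moved facility in its slot and changes one variable. Conversely, by (a), every move of the system can be made by one swap between good solutions. By (b), such a swap improves exactly when the move does. □

## 5. Local search

**Theorem 3.** *For every fixed $r\ge1$, the following hold, even if the optimal value is supplied with the input.*

*(a) It is EXPTIME-hard to distinguish the inputs on which every run from $X^0$ ends in a global optimum from those on which no run does. Hence predicting whether the search ends in a global optimum is EXPTIME-hard under every pivoting rule.*

*(b) It is NEXPTIME-hard to decide whether some run from $X^0$ ends in a global optimum.*

**Proof.** Take a language in EXPTIME or NEXPTIME and a one-tape machine that decides it in exponential time. By block coding, we may assume that the tape alphabet is $\{0,1\}$, with blank $0$. The parts of the tape on the two sides of the head form two stacks.

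For a given input word, construct a program with all registers initially zero. It first pushes the encoded word and then simulates the machine, using the stack operations of Section 3. One step of the machine takes a bounded number of arcs. By Lemma 2, the only choices in an execution are the nondeterministic choices of the machine. Choose $m$, polynomial in the length of the word, so that every execution follows fewer than $2^m$ arcs.

Apply Lemma 1 and Theorem 2, and let $X^0$ represent the starting state. Since $\min\Phi=0$, the optimal value is $B$. A run ends with $W^*=B$ exactly when the corresponding computation accepts. For a nondeterministic machine this gives (b). For a deterministic machine all runs perform the same computation, which gives (a). □

By the time hierarchy theorem, no polynomial-time algorithm solves the problem in (a). This conclusion needs no unproved assumption.

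The next theorem concerns the size of the solution reached.

**Theorem 4.** *For every fixed $r\ge1$ and every $m\geq1$, there is an input of length polynomial in $m$, with total weight $2^m m^{O(1)}$, that has the following properties.*

*(a) It has a global optimum with rational coordinates of polynomial length.*

*(b) Every run from $X^0$ has at least $2^m$ steps.*

*(c) Every run from $X^0$ ends at a solution with a coordinate $\zeta$ satisfying $0<\zeta\le3^{-2^{2^m}}$. Every nonzero integer polynomial that vanishes at $\zeta$ has a coefficient of more than $2^{2^m}$ bits.*

**Proof.** Take the program that cycles through the four nodes of the operation $z_2:=z_1$, $z_1:=f_0(z_2)$. Its accepting node is isolated. Start with $z_1=1/3$ and the other registers equal to zero. All these values are working. Apply Lemma 1 with $m+2$ in place of $m$, and then Theorem 2.

A rational state at the accepting node gives (a). The coefficients of the rules are at most $2^mm^{O(1)}$, and Steps 1–5 enlarge them by polynomial factors only. This bounds the total weight.

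Every run executes $2^{m+2}$ original nodes and so completes exactly $2^m$ cycles. This proves (b).

For $z>0$ we have $0<f_0(z)\le z^2$. The final value of $z_1$ therefore lies in $(0,3^{-2^{2^m}}]$. The anchor of $z_1$ is the origin, so its facility has abscissa $\zeta=\delta z_1$. By Cauchy's bound, a nonzero integer polynomial with the root $\zeta$ has a coefficient of absolute value greater than $1/\zeta-1\ge2^{2^{2^m}}$. This proves (c). □

If the weights are written in unary, every run has polynomially many steps. Theorem 4 shows that the minimal polynomials of the final coordinates can then still have superpolynomial length.

In both theorems, all leader facilities stay on one line, and every improving swap has length at most $2\eta$. After scaling, the results therefore hold for the $(1,l)$-Swap neighborhood of [4], which limits a move to distance $l$, for any fixed $l>0$.

## 6. Conclusions

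We have studied the repeated use of the exact swap step for the $(r|p)$-centroid problem in the plane. A single step is polynomial for fixed $r$, and the optimal value is computable in polynomial space. Yet, already for $r=1$, predicting the search from a given start is EXPTIME-hard, and deciding whether some choice of swaps reaches the optimum is NEXPTIME-hard. The cause is that the coordinates of four facilities can hold exponentially many bits. If the leader is confined to a grid with polynomially many bits per coordinate, both questions are in PSPACE.

These are worst-case results for exact single-facility swaps. They do not cover random starting solutions, the shaking step of variable neighborhood search, or simultaneous moves of several facilities. It would be interesting to extend them to these settings, and to close the gap between NEXPTIME and EXPSPACE left by Theorems 1 and 3.
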